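# A Polynomial-Time Approximation Scheme for Optimal Matrix Factorization in Differentially Private Model Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlated noise for private multi-epoch training is designed by factorizing the optimizer's workload matrix. Under $b$-min-separated participation, the optimal factorization is subject to exponentially many constraints. It has been regarded as intractable, so existing methods use restricted families of matrices. We show that it can be approximated to any fixed accuracy in polynomial time for every linear optimizer with a bounded number of state vectors. This includes SGD with arbitrary schedules for learning rate, momentum and weight decay. The guarantee holds against all factorizations and at every problem size, and the resulting noise can be generated from $O(b)$ stored vectors. We also prove that some restriction on the workload is necessary. For general workloads, it is NP-hard to come within a factor $b^{1/2-\varepsilon}$ of the optimum, and the exponent $1/2$ is tight.

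## 1 Introduction

This work concerns the computation of the best correlated noise for *differentially private (DP) model training*. The iterates of SGD are the product of a *workload matrix* $A$ with the stacked gradients. The *matrix factorization mechanism* (Li et al., 2015; Kairouz et al., 2021; Denisov et al., 2022) turns each factorization $A=BC$ into a private training method, and one wants the factorization with the least error.

If every data item is used once, or in a fixed cyclic order, there are only polynomially many participation patterns, and convex optimization applies (Denisov et al., 2022; Choquette-Choo et al., 2023a). Federated systems cannot enforce such an order. Choquette-Choo et al. (2023b) therefore introduced *$b$-min-separated participation*, which only requires $b$ steps between two contributions of the same item. Because this permits exponentially many patterns, they optimized over banded matrices only. Kalinin and Lampert (2024) call the result the *approximately optimal factorization (AOF)* and describe the unrestricted problem as intractable. They propose the *banded square root (BSR)* as a cheap substitute, and ask for guarantees under variable learning rates.

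Other work has developed further structured families (McKenna, 2024; McMahan et al., 2024; Kalinin et al., 2026). The closest guarantees to ours are due to Kalinin et al. (2025), who attain the optimal order of error for constant hyperparameters, up to factors that depend on those hyperparameters. Kalinin and Andersson (2025) give multi-epoch upper and lower bounds for learning rate schedules, with a gap between them. To our knowledge, no polynomial-time $(1+\varepsilon)$-approximation of the min-separation optimum has been published, even for plain SGD. Nor do we know of a proof that approximating it is hard for any workloads.

We obtain the following results.

1. We give a **polynomial-time approximation scheme for the optimal factorization**, the *clustered tree factorization (CTF)*. It applies to every linear optimizer of bounded memory, with no smoothness or monotonicity assumption on its schedules.
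2. We show that **banded factorizations cannot provide this guarantee**. For memory $r$, they can lose a factor $\Omega(\sqrt{r/\log r})$.
3. We prove that **without a memory bound, the problem is NP-hard to approximate within $b^{1/2-\varepsilon}$**, whereas a factor $O(\sqrt b)$ is achievable.

These results determine what is possible in polynomial time. The exponent in our running time is far too large for practical use, and we report no experiments.

## 2 Background

We use the setting of Choquette-Choo et al. (2023b) and the notation of Kalinin and Lampert (2024). A *workload* is an invertible lower triangular matrix $A\in\mathbb R^{n\times n}$. We divide the $n$ steps into $k=\lceil n/b\rceil$ *epochs* of length $b$, the last possibly shorter.

Let $\mathcal X$ consist of all $X\in\mathbb R^{n\times d}$ whose rows have norm at most $1$ and whose nonzero rows are at least $b$ steps apart. These are the possible contributions of one data item. The *sensitivity* of $C$ is
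$$\operatorname{sens}(C)=\max_{X\in\mathcal X}\|CX\|_F .$$
The norm depends on $X$ only through the Gram matrix of at most $k$ rows, so the sensitivity is the same for all model dimensions $d\ge k$. We assume $d\ge k$.

If $\operatorname{sens}(C)\le1$ and $Z$ has i.i.d. Gaussian entries, adding $C^{-1}Z$ to the gradients gives the privacy guarantee of a Gaussian mechanism of sensitivity one. This also holds for adaptively computed gradients (Denisov et al., 2022). Privacy parameters play no further role, and $\varepsilon$ always denotes an approximation accuracy.

**Definition 1.** The **error** of a factorization $A=BC$ and the **optimal error** of $A$ are
$$\mathcal E(B,C)=\frac{\|B\|_F\operatorname{sens}(C)}{\sqrt n},\qquad \mathcal E^*(A)=\inf_{A=BC}\mathcal E(B,C).$$
The infimum places no restriction on the signs, structure or inner dimension of the factors.

**Definition 2.** The **memory** of a lower triangular matrix $A$ is $\max_t\operatorname{rank}A_{[>t,\le t]}$.

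This quantity is also called the quasiseparable order (Eidelman and Gohberg, 1999). It is the number of state vectors that a linear recursion needs to apply $A$ to a stream (Dewilde and van der Veen, 1998). For example, consider
$$m_i=\beta_im_{i-1}+x_i,\qquad\theta_i=\alpha_i\theta_{i-1}-\chi_im_i .$$
The past affects the future only through $(\theta_t,m_t)$. Hence the memory is at most $2$ for all schedules $\alpha_i$, $\beta_i$ and $\chi_i\neq0$. Weighting the errors of different iterates does not change the memory, and iterate averaging adds at most one.

## 3 Clustered Tree Factorization

CTF first approximates the workload by a tree of bounded depth, and then optimizes the noise on that tree. Appendix A.2 specifies all parameters.

**Algorithm 1 (CTF, outline).**

1. Weight each epoch by the optimal error of its own columns. Set aside regularly spaced epochs of small total weight, so that participation in the remaining *blocks* can be chosen independently.
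2. Approximate the interaction between blocks by matrices of bounded rank on a tree of intervals.
3. Group the nodes into *clusters* of bounded size, each much heavier than any of its children.
4. Solve a convex program for one noise covariance per cluster and a bounded list of *shifts* by which the cluster's output may be recentered.
5. Add a little noise to cover the shifts and the approximation error. Take a Cholesky factor of the total covariance.

### 3.1 Efficiency and Approximation Quality – Bounded Memory

For our algorithms, we count arithmetic operations on real numbers and treat singular value decompositions as polynomial-time primitives.

**Theorem 1 (Approximation scheme).** *For every $r\ge1$ and $\varepsilon>0$ there is a constant $g=g(r,\varepsilon)$ with the following property. Given any $b\le n$ and any workload $A$ of memory at most $r$, CTF computes in time $(2b)^{g}\,n^{O(1)}$ lower triangular matrices $B,C$ with*
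$$A=BC,\qquad\operatorname{sens}(C)\le1,\qquad\frac{\|B\|_F}{\sqrt n}\le(1+\varepsilon)\,\mathcal E^*(A).$$
*The exponent of $n$ is an absolute constant. The noise correlation matrix $C^{-1}$ has memory at most $gb$.*

*Proof sketch.* If some state direction survives a long interval, it can be removed on short subintervals at little cost. This lowers the memory by one, and induction yields a tree of depth $O(r)$.

In the dual problem, an adversary chooses a random matrix whose second moment is at most the identity. We impose this constraint only within clusters, and add a penalty unless each cluster has mean zero given a discretized description of its ancestors. The resulting game is solvable by dynamic programming and convex optimization. Its value is essentially a lower bound, because every adversary can be converted into a martingale that satisfies the global constraint.

The Lagrange multipliers of the mean-zero conditions are the shifts. For each parent, they span a space of bounded dimension and are spread over many light children, so little noise suffices to cover them. Appendix A.2 contains the proof. ∎

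**Discussion.** The theorem supplies a valid noise scale together with the factorization, so no separate sensitivity computation is needed. It also determines $\mathcal E^*(A)$ within a factor $1+\varepsilon$. For fixed $r$ and $\varepsilon$, noise generation needs $O(b)$ stored vectors, as it does for AOF and BSR with bandwidth $b$.

If participation is additionally capped at $k'<k$, the same output is within a factor $(1+\varepsilon)k/k'$ of the capped optimum. Indeed, every $X\in\mathcal X$ equals $k/k'$ times the average of its restrictions to $k'$ epochs.

### 3.2 Approximation Quality – Banded Factorizations

Call a factorization *banded* if $(C^\top C)_{[i,j]}=0$ whenever $|i-j|\ge b$. This includes AOF, and BSR with bandwidth at most $b$.

**Theorem 2 (Cost of bandedness).** *For every $r\ge2$ there is a workload of memory at most $r$ for which, with $b=r$, every banded factorization satisfies*
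$$\mathcal E(B,C)=\Omega\big(\sqrt{r/\log r}\big)\cdot\mathcal E^*(A).$$

*Proof sketch.* Let every other epoch write into the optimizer's state through an independent random orthonormal basis. A data item can select only one vector from each basis, and these vectors cannot be aligned well. A banded factorization pays as if they could. See Appendix A.3. ∎

### 3.3 Approximation Quality – General Workloads

**Theorem 3 (Hardness).** *Fix $\varepsilon>0$ and a sufficiently large power of two $b$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, for every rational workload $A$, a rational factorization $A=BC$ with*
$$\operatorname{sens}(C)\le1\qquad\text{and}\qquad\frac{\|B\|_F}{\sqrt n}\le b^{1/2-\varepsilon}\,\mathcal E^*(A).$$

*Proof sketch.* Choosing one step in an epoch encodes choosing a label in a projection game. Repeated calls to a factorization algorithm, on adaptively reweighted workloads, then approximate the value of the game. This is NP-hard by a theorem of Minzer and Zheng (2024). See Appendix A.4. ∎

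**Discussion.** Treating each epoch separately achieves a factor $4\sqrt b$ for every workload (Lemmas 1–3), so the exponent in Theorem 3 is optimal. Choquette-Choo et al. (2023a) noted that the exact sensitivity of a given matrix is hard to compute for scalar gradients, because of the choice of signs. Theorem 3 concerns the design of the factorization, and its hardness comes from the choice of participation times. The workloads in Theorems 2 and 3 are specially constructed, and neither theorem makes a claim about SGD.

## 4 Conclusion and Discussion

Despite its exponentially many participation patterns, the min-separation problem admits an approximation scheme for every linear optimizer of bounded memory. For general workloads, efficient methods cannot substantially improve on the worst-case guarantee of treating the epochs separately, unless $\mathrm P=\mathrm{NP}$.

Our bound on $g(r,\varepsilon)$ is a tower of exponentials of height $O_r(1/\varepsilon)$. We do not know whether time polynomial in $n$ and $1/\varepsilon$ is possible for SGD. An approximation scheme for arbitrary participation caps also remains open. Nonlinear optimizers such as Adam, and amplification by sampling, lie outside the model studied here.

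## Appendix A: Complete Proofs

Write $\langle U,V\rangle=\operatorname{tr}(U^\top V)$ and $\|U\|_\Sigma^2=\langle U,\Sigma U\rangle$. An unmarked norm is the Euclidean or operator norm. For a set $J$ of steps, $P_J$ is the coordinate projection onto $J$, and $M_J=MP_J$ keeps only the columns in $J$. For any matrix $M$ with $n$ columns, put
$$\gamma(M)=\inf_{M=BC}\|B\|_F\operatorname{sens}(C),$$
so that $\mathcal E^*(A)=\gamma(A)/\sqrt n$. Since nothing depends on $d\ge k$, we take $d$ as large as needed.

### A.1 Useful Lemmas

The first lemma records standard facts from the ellipsoid view of Gaussian mechanisms (cf. Nikolov et al., 2013; Nikolov and Tang, 2024).

**Lemma 1.**

*(a) Suppose that for each $X\in\mathcal X$ we can write $MX=\sum_iB_iZ_i$ with all $\|Z_i\|_F\le1$. The $Z_i$ may depend nonlinearly on $X$. Then a concatenation $B$ of positive multiples of the $B_i$, together with $C=B^+M$, satisfies $M=BC$, $\operatorname{sens}(C)\le1$ and $\|B\|_F=\sum_i\|B_i\|_F$.*

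*(b) The function $\gamma$ is subadditive and does not increase when columns are set to zero. Moreover,*
$$\gamma(QM)\le\|Q\|\,\gamma(M),\qquad\operatorname{sens}(M)\le\gamma(M)\le\sqrt{\operatorname{rank}M}\,\operatorname{sens}(M).$$

*(c) If $U$ is random and $\mathbb E\,UU^\top\preceq\mathrm{Id}$, then $\mathbb E\max_{X\in\mathcal X}\langle MX,U\rangle\le\gamma(M)$.*

*Proof.* (a) Discard any zero $B_i$. Let $\lambda_i=\|B_i\|_F/\sum_j\|B_j\|_F$ and $B=[\lambda_i^{-1/2}B_i]_i$, which has the stated norm. Stacking the $\lambda_i^{1/2}Z_i$ gives $Z$ with $MX=BZ$ and $\|Z\|_F\le1$. Thus the columns of $M$ lie in the range of $B$, and $\|B^+MX\|_F\le1$.

(b) Subadditivity follows from (a). The set $\mathcal X$ is closed under zeroing rows, which gives the claim about columns. For the three inequalities, use $QM=(QB)C$, then $\|BCX\|_F\le\|B\|_F\|CX\|_F$, and finally $M=V(V^\top M)$ for an orthonormal basis $V$ of the range of $M$.

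(c) If $M=BC$, then $\langle MX,U\rangle\le\operatorname{sens}(C)\|B^\top U\|_F$, and $\mathbb E\|B^\top U\|_F^2\le\|B\|_F^2$. ∎

**Lemma 2 (Few epochs).** *Suppose $M$ has at most $n$ rows and its nonzero columns lie in $q$ epochs. In time $(2b)^{O(q)}n^{O(1)}$, one can find $M=BC$ with $\operatorname{sens}(C)\le1$ and $\|B\|_F\le2\gamma(M)$.*

*Proof.* There are at most $(b+1)^q$ admissible supports $\pi$ within these epochs. For $T\succeq0$, semidefinite duality gives
$$\max\{\langle T,G\rangle:G\succeq0,\ G_{[i,i]}\le1\}=\min\{\operatorname{tr}\Lambda:\Lambda\succeq T,\ \Lambda\text{ diagonal}\}.$$
Hence $\gamma(M)^2$ is the minimum of $\operatorname{tr}\Sigma$ subject to
$$\begin{pmatrix}\Sigma&M_\pi\\M_\pi^\top&\Lambda_\pi\end{pmatrix}\succeq0,\qquad\Lambda_\pi\text{ diagonal},\qquad\operatorname{tr}\Lambda_\pi\le1\qquad\text{for all }\pi .$$
A feasible point yields $B=\Sigma^{1/2}$ and $C=B^+M$. Scale the longest column of $M\ne0$ to length one. Then the optimum is at least $1$, and $\Sigma=4n^2\mathrm{Id}$, $\Lambda_\pi=\mathrm{Id}/(2n)$ is strictly feasible. The ellipsoid method therefore applies (Grötschel et al., 1988). ∎

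The next lemma bounds the cost of restarting the noise in each epoch, a strategy already used by Kairouz et al. (2021).

**Lemma 3 (Separate epochs).** *If $A$ has memory at most $r$, then, summing over epochs $e$,*
$$\sum_e\gamma(A_e)\le\min\{2\sqrt b,\ \sqrt2+2\sqrt r\}\,\gamma(A).$$

*Proof.* Let $a_e$ be a longest column of $A_e$, so that $\operatorname{sens}(A_e)=\|a_e\|$. Any choice of one step from each odd epoch is admissible, and likewise for even epochs. Apply Lemma 1(c) with $U=[\mathrm{Id},0]$, placing the rows $a_e^\top/\|a_e\|$ in $X$ for one parity at a time. This gives
$$\sum_e\|a_e\|\le2\gamma(A).$$
Since $\operatorname{rank}A_e\le b$, the first bound follows from Lemma 1(b).

The matrix $(\mathrm{Id}-P_e)A_e$ has rank at most $r$, so these parts contribute at most $2\sqrt r\,\gamma(A)$ in total. For any factorization $A=BC$, we have $P_eA_e=(P_eB)C_e$. Therefore
$$\sum_e\gamma(P_eA_e)\le\|B\|_F\Big(\sum_e\operatorname{sens}(C_e)^2\Big)^{1/2}\le\sqrt2\,\|B\|_F\operatorname{sens}(C).$$
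For the last inequality, select a longest column of $C$ in each epoch of one parity, and give $X$ orthonormal rows at those steps. ∎

From now on, $L\ge2$ is an integer and $\eta=1/L$. Suppose the steps are partitioned into consecutive *blocks*. In the next lemma, the indices $s,t$ and all intervals refer to blocks. A *forest of intervals* has disjoint roots and disjoint siblings, and each child's interval is contained in its parent's.

**Lemma 4 (Tree decomposition).** *Let $F$ be strictly block lower triangular and supported on $I\times I$ for an interval $I$. Suppose that $\operatorname{rank}(P_{>t}FP_{\le t})\le r$ for all $t$, and that numbers $w_s\ge\gamma(F_s)$ are given. In polynomial time, one can find a forest of intervals $I_v\subseteq I$, with at most $r$ nodes on each root-to-leaf path, and matrices $F^v$ such that:*

1. *$F^v$ is strictly block lower triangular, is supported on $I_v\times I_v$, and has rank at most $4rL^5$;*
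2. *$\gamma(F^v_s)\le2^rw_s$ for all $v$ and $s$;*
3. *$\sum_{s\in I}\gamma\big((F-\sum_vF^v)_s\big)\le3(2^r-1)\,\eta\sum_{s\in I}w_s$.*

*Proof.* We use induction on $r$. If $r=0$, then $F=0$ and the empty forest suffices. Otherwise, let $V_t$ be the range of $P_{>t}FP_{\le t}$. Then $\dim V_t\le r$, and $P_{>t'}V_t\subseteq V_{t'}$ for $t'\ge t$.

*Segments.* Put $t_0=\min I-1$. Until the end of $I$ is reached, let $t_{j+1}$ be the smallest index greater than $t_j$ such that
$$\|P_{>t_{j+1}}y\|\le\eta\|y\|\qquad\text{for all }y\in V_{t_j}.\tag{1}$$
Call the intervals $(t_j,t_{j+1}]$ *segments*. As in the shifting technique of Baker (1994), choose a residue class of $j$ modulo $L$ whose segments carry at most an $\eta$-fraction of the weight. Cut $I$ after each of these segments. The resulting intervals $I_v$ are the roots of the forest, and each contains at most $L$ segments.

Replace $F_s$ by $P_{I_v}F_s$ for $s\in I_v$. If the segment after that of $s$ also belongs to $I_v$, then (1) and Lemma 1(b) bound the $\gamma$-value of the discarded part by $\eta w_s$. In the last segment of $I$, nothing is discarded. All other blocks lie in the chosen class and lose at most $w_s$. The total loss is at most $2\eta\sum_sw_s$.

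*Pieces.* Consider a segment with more than one block. By minimality of $t_{j+1}$, there is a unit vector $a\in V_{t_j}$ with $\|P_{\ge t_{j+1}}a\|>\eta$. Set
$$\lambda=\frac{P_{\ge t_{j+1}}a}{\|P_{\ge t_{j+1}}a\|^2},\qquad\text{so that}\qquad\|\lambda\|<L,\quad\lambda^\top a=1.$$
Make the last block of the segment a *piece* by itself. Split the rest greedily into pieces that alternate between a maximal, possibly empty, *run* $J$ with $\|P_Ja\|\le\eta^2$ and a single block. A run and its following block carry more than $\eta^4$ of $\|a\|^2$. Thus there are at most $2L^4+2$ pieces. A one-block segment is a single piece.

For $s$ in a piece $J\subseteq I_v$, define $F^v_s=(P_{I_v}-P_J)F_s$. The columns belonging to $J$ lie in $P_{I_v}V_{\max J}$. Hence $\operatorname{rank}F^v\le rL(2L^4+2)\le4rL^5$. Also $\gamma(F^v_s)\le w_s$.

*Reducing the memory.* It remains to treat $P_JFP_J$, which vanishes for single blocks. For a run $J$ and $s\in J$, put
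$$F'_s=F_s-(P_{>s}a)\lambda^\top F_s .$$
Since $\|P_Ja\|\,\|\lambda\|\le\eta$, we have
$$\gamma(P_JF_s-P_JF'_s)\le\eta w_s,\qquad\gamma(P_JF'_s)\le2w_s .$$
Let $s\le t$ both lie in $J$. Then $P_{>t}a\in V_t$ and $\lambda^\top P_{>t}=\lambda^\top$. Consequently, the columns of $P_{>t}F'_s$ lie in $V_t\cap\lambda^\perp$. This space has dimension at most $r-1$, because $\lambda^\top P_{>t}a=1$.

Thus $\sum_{s\in J}P_JF'_s$ satisfies the hypotheses on $J$ with parameter $r-1$ and weights $2w_s$. Attach its forest below $v$. Properties 1 and 2 follow by induction. Property 3 follows from $3+2\cdot3(2^{r-1}-1)=3(2^r-1)$. ∎

### A.2 Proof of Theorem 1

Put $h=r+2$ and $f=4rL^5$. We call a quantity *bounded* if it is at most a function of $r$ and $L$. The notation $O_r$ hides dependence on $r$ only. We construct a factorization with $\|B\|_F\le(1+O_r(\eta))\gamma(A)$, so a suitable $L=O_r(\lceil1/\varepsilon\rceil)$ proves the theorem.

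#### Step 1: Blocks and the tree

Use Lemma 2 to compute $\gamma_e\in[\gamma(A_e),2\gamma(A_e)]$. Give epoch $e$ the weight $w_e=\gamma_e+\frac1k\sum_{e'}\gamma_{e'}$. By Lemma 3,
$$W:=\sum_ew_e=O_r(\gamma(A)),\qquad w_e\ge\frac{W}{2n}.\tag{2}$$
Choose a residue class of epochs modulo $L$ with total weight at most $\eta W$, and call these epochs *idle*. Let $A^\circ$ be $A$ with the idle columns set to zero. Cutting after each idle epoch gives blocks of at most $L$ epochs. The weight of a block, or of an interval, is the sum of its epoch weights.

Non-idle steps in different blocks are more than $b$ apart. Therefore, **when idle rows are ignored, $\mathcal X$ is a Cartesian product over the blocks**. Each factor is invariant under right multiplication by orthogonal matrices.

Apply Lemma 4 to $F=A^\circ-\sum_sP_sA^\circ P_s$. Add a common root that carries the zero matrix and contains all blocks. Attach each block $s$ as a leaf to the lowest node containing it, and give this leaf the matrix $P_sA^\circ P_s$. The resulting tree has at most $h$ nodes on each root-to-leaf path. Its non-leaf matrices have rank at most $f$. Write $w_v$ for the weight of node $v$.

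#### Step 2: Clusters

We separate heavy from light nodes by discarding a class of intermediate weight, a device familiar from scheduling (Sevastianov and Woeginger, 1998). Let
$$R(x)=x\,(5L^2x^2)^{x^2}.$$
Clusters are formed from the root downwards. Each cluster $\kappa$ receives an integer $p_\kappa$. We denote its parent cluster by $\bar\kappa$, with $p_{\bar\kappa}=0$ at the root.

To start a cluster $\kappa$ at a node $u$, define
$$q_0=1,\qquad q_{i+1}=L^2R(p_{\bar\kappa}+hfq_i).$$
The nodes in the subtree of $u$ have total weight at most $hw_u$. Hence, for some $i<hL$, those with $w_u/q_{i+1}\le w_v<w_u/q_i$ have total weight at most $\eta w_u$. Delete these nodes and their subtrees.

Let $\kappa$ consist of the nodes in the subtree of $u$ with $w_v\ge w_u/q_i$. They form a connected set of at most $hq_i$ nodes that contains $u$. Every remaining node outside $\kappa$ whose parent lies in $\kappa$ starts a child cluster. Put
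$$I_\kappa=I_u,\qquad f_\kappa=hfq_i,\qquad p_\kappa=p_{\bar\kappa}+f_\kappa,\qquad\omega_\kappa=2^{r+1}hw_u .$$
All $f_\kappa$ and $p_\kappa$ are bounded, because the depth is at most $h$. The child clusters $j$ of $\kappa$ have disjoint intervals, each of weight below $w_u/q_{i+1}$. Consequently,
$$\sum_{j\text{ child of }\kappa}\omega_j^2\le\frac{\eta^2\omega_\kappa^2}{R(p_\kappa)},\qquad\sum_\kappa\omega_\kappa=O_r(W).\tag{3}$$

Set the columns of all deleted blocks to zero in every node matrix. Let $A^\kappa$ be the sum of the matrices in $\kappa$, and let $\tilde A=\sum_\kappa A^\kappa$. The deleted blocks have total weight at most $h\eta W$. Together with the idle epochs and Lemma 4, this gives
$$\sum_s\gamma\big((A-\tilde A)_s\big)=O_r(\eta W).\tag{4}$$
Let $G^\kappa$ be the sum of $A^{\kappa'}$ over $\kappa$ and all its descendants. Both $A^\kappa$ and $G^\kappa$ are supported on $I_\kappa\times I_\kappa$. Each block belongs to at most $h$ nodes, so
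$$\sum_s\gamma(A^\kappa_s)\le\omega_\kappa/2,\qquad\gamma(G^\kappa)\le\omega_\kappa/2.\tag{5}$$
The leaves contained in $\kappa$ are its *own blocks*. Every undeleted block is owned by exactly one cluster.

#### Step 3: Separating the outputs of the clusters

The columns of $A^\kappa$ outside its own blocks come from non-leaf nodes. They therefore span a space of dimension at most $f_\kappa$. Extend an orthonormal basis of this space to an orthonormal basis $Q_\kappa$ of the range of $A^\kappa$, and write
$$A^\kappa=Q_\kappa H^\kappa .$$
Call the rows of $H^\kappa$ that correspond to the first basis *shared*. There are at most $f_\kappa$ of them. The other rows involve only the own blocks of $\kappa$.

Let $H$ be the vertical stack of all $H^\kappa$. We claim that
$$\gamma(H)\le\gamma(A)+O_r(\eta W).\tag{6}$$

Write $G^\kappa=A^\kappa+T$, where $T$ is the sum of $G^j$ over the children $j$. These summands have disjoint row supports, so $\operatorname{sens}(T)^2\le\sum_j\omega_j^2$.

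Let $J$ be the union of the children's intervals. Only non-leaf nodes contribute to $P_JA^\kappa$, so its rank is at most $f_\kappa$. Let $P$ be $\mathrm{Id}-P_J$ plus the orthogonal projection onto the range of $P_JA^\kappa$. Then $P$ is an orthogonal projection, $PA^\kappa=A^\kappa$, and $\operatorname{rank}(PT)\le f_\kappa\le R(p_\kappa)$. By Lemma 1(b) and (3), $\gamma(PT)\le\eta\omega_\kappa$. Moreover,
$$\begin{pmatrix}A^\kappa\\T\end{pmatrix}=\begin{pmatrix}P\\\mathrm{Id}-P\end{pmatrix}G^\kappa+\begin{pmatrix}-PT\\PT\end{pmatrix}.$$
The matrix multiplying $G^\kappa$ is an isometry. Also, $T$ agrees with the stack of the $G^j$ up to zero rows and row order. Thus, within any vertical stack, replacing $G^\kappa$ by the stack of $A^\kappa$ and the $G^j$ increases $\gamma$ by at most $\sqrt2\,\eta\omega_\kappa$.

Start from $\tilde A$ and make these replacements from the root downwards. Equations (3) and (4) give (6).

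#### Step 4: A convex program

Let $U=(U_\kappa)$, where $U_\kappa$ has the same rows as $H^\kappa$ and has $d$ columns. Define
$$\sigma(U)=\max_{X\in\mathcal X}\sum_\kappa\langle H^\kappa X,U_\kappa\rangle .$$
The *history* $c_\kappa=c_\kappa(U)$ is the list of the shared rows of $U_{\kappa'}$ over all strict ancestors $\kappa'$ of $\kappa$.

An own block of $\kappa$ occurs only in $H^\kappa$ and in the shared rows of its ancestors. The product structure of $\mathcal X$ therefore gives
$$\sigma(U)=\sum_\kappa\sigma_\kappa(c_\kappa,U_\kappa),\tag{7}$$
where $\sigma_\kappa$ is the maximum over the rows of $X$ in the own blocks of $\kappa$. It satisfies $\sigma_\kappa(cO,U_\kappa O)=\sigma_\kappa(c,U_\kappa)$ for every orthogonal $O$.

Let $\mathcal U$ be the compact set of all $U$ such that, for each $\kappa$:

- the shared rows of $U_\kappa$ vanish beyond column $p_\kappa$;
- their entries are multiples of $\eta/p_\kappa$ with absolute value at most $2Lp_\kappa$;
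- the other rows have joint Frobenius norm at most $2L\sqrt n$.

All children of $\kappa$ have the same history. It has at most $p_\kappa^2$ free entries, each with at most $5L^2p_\kappa^2$ possible values. Hence it takes at most $R(p_\kappa)/p_\kappa$ values on $\mathcal U$.

Call orthogonal $d\times d$ matrices $(O_\kappa)$ *compatible* if $O_\kappa$ and $O_{\bar\kappa}$ always have the same first $p_{\bar\kappa}$ rows. At the root, we set $O_{\bar\kappa}=\mathrm{Id}$. For $U\in\mathcal U$, the shared rows of an ancestor $\kappa'$ of $\kappa$ then have the same image under $O_{\kappa'}$ as under $O_\kappa$. By (7),
$$\sigma\big((U_\kappa O_\kappa)_\kappa\big)=\sigma(U)\qquad\text{for }U\in\mathcal U\text{ and compatible }(O_\kappa).\tag{8}$$

Apply Lemma 2 block by block, followed by Lemma 1(a). By (5), this yields $H^\kappa=B^\kappa C^\kappa$ with $\operatorname{sens}(C^\kappa)\le1$ and $\|B^\kappa\|_F\le\omega_\kappa$. With $P^{\rm sh}$ the projection onto the shared rows, put
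$$\Gamma_\kappa=\frac{B^\kappa(B^\kappa)^\top}{\omega_\kappa}+\frac{\omega_\kappa}{f_\kappa}P^{\rm sh}+\frac{\omega_\kappa}{n}\mathrm{Id}.$$
Then
$$\operatorname{tr}\Gamma_\kappa\le3\omega_\kappa,\qquad\|H^\kappa X\|^2_{\Gamma_\kappa^{-1}}\le\omega_\kappa\quad\text{for all }X\in\mathcal X.\tag{9}$$

The program has two kinds of variables:

- a covariance $\Sigma_\kappa\succeq\eta\Gamma_\kappa$ for each cluster;
- a shift $S_{\kappa,c}$ for each cluster and each of its histories. It has the shape of $U_\kappa$, vanishes beyond column $p_{\bar\kappa}$, and satisfies $\|S_{\kappa,c}\|^2_{\Gamma_\kappa^{-1}}\le\omega_\kappa$.

We minimize $\Phi(\Sigma,S)=\max_{U\in\mathcal U}\Psi(U;\Sigma,S)$, where
$$\Psi(U;\Sigma,S)=\sigma(U)+\sum_\kappa\Big(\tfrac12\operatorname{tr}\Sigma_\kappa-\tfrac12\|U_\kappa\|_{\Sigma_\kappa}^2-\langle S_{\kappa,c_\kappa},U_\kappa\rangle\Big).$$
As a maximum of affine functions, $\Phi$ is convex. Taking $U=0$ shows that
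$$\Phi(\Sigma,S)\ge\tfrac12\sum_\kappa\operatorname{tr}\Sigma_\kappa .\tag{10}$$

#### Step 5: The value of the program is a lower bound

We prove
$$\inf\Phi\le\gamma(H)+\tfrac32\eta\sum_\kappa\omega_\kappa .\tag{11}$$

The probability measures on $\mathcal U$ form a compact convex set, and $\Psi$ is continuous and affine in $(\Sigma,S)$. By the minimax theorem, there is a random $U\in\mathcal U$ with $\inf\Phi=\inf_{\Sigma,S}\mathbb E\Psi$. This value is finite by (10). Since $\Sigma_\kappa$ can grow in every positive semidefinite direction,
$$\mathbb E\,U_\kappa U_\kappa^\top\preceq\mathrm{Id}\qquad\text{for each }\kappa.\tag{12}$$
Let $\bar U_{\kappa,c}$ be $\mathbb E[U_\kappa\mid c_\kappa=c]$ with the columns beyond $p_{\bar\kappa}$ set to zero. For histories of probability zero, let it be zero. Choose
$$\Sigma_\kappa=\eta\Gamma_\kappa,\qquad S_{\kappa,c}=\sqrt{\omega_\kappa}\,\frac{\Gamma_\kappa\bar U_{\kappa,c}}{\|\bar U_{\kappa,c}\|_{\Gamma_\kappa}},$$
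with $0/0=0$. This choice is feasible, so
$$\inf\Phi\le\mathbb E\sigma(U)-\sum_\kappa\sqrt{\omega_\kappa}\;\mathbb E\|\bar U_{\kappa,c_\kappa}\|_{\Gamma_\kappa}+\tfrac32\eta\sum_\kappa\omega_\kappa .\tag{13}$$

We now resample $U$, visiting parents before children. Given everything drawn so far, draw $U_\kappa$ from its original conditional law given $c_\kappa$. A child's history is a function of $(c_\kappa,U_\kappa)$, so by induction every pair $(c_\kappa,U_\kappa)$ keeps its law. By (7), both (12) and (13) remain valid.

When visiting $\kappa$, also draw an independent uniform sign. Obtain $O_\kappa$ from $O_{\bar\kappa}$ by multiplying all rows beyond $p_{\bar\kappa}$ by that sign. These matrices are compatible. Given everything drawn before $\kappa$, the conditional mean of $U_\kappa O_\kappa$ is $\bar U_{\kappa,c_\kappa}O_{\bar\kappa}$. Therefore
$$U'_\kappa=U_\kappa O_\kappa-\bar U_{\kappa,c_\kappa}O_{\bar\kappa}$$
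is a martingale difference sequence. Its cross moments vanish, and
$$\mathbb E\,U'_\kappa U_\kappa'^\top\preceq\mathbb E\,U_\kappa U_\kappa^\top\preceq\mathrm{Id}.$$
The stack $U'$ thus satisfies $\mathbb E\,U'U'^\top\preceq\mathrm{Id}$, and Lemma 1(c) gives $\mathbb E\sigma(U')\le\gamma(H)$.

On the other hand, subadditivity of $\sigma$, together with (8), (9) and Cauchy–Schwarz, gives
$$\sigma(U')\ge\sigma(U)-\sum_\kappa\sqrt{\omega_\kappa}\,\|\bar U_{\kappa,c_\kappa}\|_{\Gamma_\kappa}.$$
Combining these two bounds with (13) proves (11).

#### Step 6: Solving the program

By (7), $\Psi$ is a sum of terms, each depending on a single pair $(c_\kappa,U_\kappa)$. Fix the history and the shared rows of $U_\kappa$, for which there are boundedly many choices. Also fix the support of $X$ in the own blocks, for which there are at most $(b+1)^{Lf_\kappa}$ choices.

It remains to maximize over those rows of $X$ and the non-shared rows of $U_\kappa$. The objective and the constraints are linear in the Gram matrix of these vectors and the first $p_\kappa$ standard basis vectors. For $d\ge2n+p_\kappa$, every positive semidefinite matrix with an identity block for those basis vectors is such a Gram matrix. The maximization is therefore a semidefinite program of size polynomial in $n$ and $p_\kappa$.

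Let $\psi_\kappa(c,z)$ be its best value over all supports, for history $c$ and shared rows $z$. Then $\Phi$ is the value at the root of the recursion
$$\phi_\kappa(c)=\max_z\Big\{\psi_\kappa(c,z)+\sum_{j\text{ child of }\kappa}\phi_j\big((c,z)\big)\Big\}.$$
There are at most $hn$ clusters. We can thus evaluate $\Phi$, and find an approximate maximizer and subgradient, to inverse-exponential accuracy in time $(2b)^gn^{O(1)}$ with $g$ bounded.

By (6), (10) and (11), we may add the constraint $\sum_\kappa\operatorname{tr}\Sigma_\kappa\le O_r(W)$. After scaling to $W=1$, the eigenvalues of each $\Gamma_\kappa$ lie between $1/(2n^2)$ and $O_r(1)$. Up to bounded factors, the dimension, outer radius and inverse inner radius of the feasible set are polynomial in $n$, as is the Lipschitz constant of $\Phi$.

The ellipsoid method now gives a feasible $(\Sigma,S)$ and a number $\bar\Phi$ with
$$\Phi(\Sigma,S)\le\bar\Phi\le\inf\Phi+\eta W\le\gamma(A)+O_r(\eta W).\tag{14}$$

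#### Step 7: From the program to a factorization

Fix $X\in\mathcal X$. For the analysis only, we construct a point $U\in\mathcal U$ and compatible matrices $(O_\kappa)$ from the root downwards. On reaching $\kappa$, both $c_\kappa$ and $O_{\bar\kappa}$ are known. Set
$$Y_\kappa=H^\kappa X-S_{\kappa,c_\kappa}O_{\bar\kappa},\qquad Z_\kappa=\Sigma_\kappa^{-1}Y_\kappa .$$
By (9) and the constraint on the shifts, $\|Y_\kappa\|_{\Gamma_\kappa^{-1}}\le2\sqrt{\omega_\kappa}$. Using $\Sigma_\kappa\succeq\eta\Gamma_\kappa$ twice,
$$\|Z_\kappa\|_{\Gamma_\kappa}^2\le L\|Y_\kappa\|^2_{\Sigma_\kappa^{-1}}\le4L^2\omega_\kappa .$$
By the definition of $\Gamma_\kappa$, it follows that $\|Z_\kappa\|_F\le2L\sqrt n$ and that the shared rows of $Z_\kappa$ have Frobenius norm at most $2L\sqrt{f_\kappa}$.

Choose $O_\kappa$ with the same first $p_{\bar\kappa}$ rows as $O_{\bar\kappa}$, such that the span of its first $p_\kappa$ rows contains the shared rows of $Z_\kappa$. This is possible because $p_\kappa=p_{\bar\kappa}+f_\kappa$. Obtain $U_\kappa$ from $Z_\kappa O_\kappa^\top$ by rounding the shared entries towards zero to multiples of $\eta/p_\kappa$. Then $U_\kappa$ meets the conditions defining $\mathcal U$, and $\|U_\kappa O_\kappa-Z_\kappa\|_F\le\eta$.

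Completing the square gives
$$\tfrac12\|Y_\kappa\|^2_{\Sigma_\kappa^{-1}}=\langle Y_\kappa,U_\kappa O_\kappa\rangle-\tfrac12\|U_\kappa\|^2_{\Sigma_\kappa}+\tfrac12\|U_\kappa O_\kappa-Z_\kappa\|^2_{\Sigma_\kappa}.$$
The last term is at most $\frac12\eta^2\operatorname{tr}\Sigma_\kappa$. Since $S_{\kappa,c}O_{\bar\kappa}=S_{\kappa,c}O_\kappa$, the first term on the right equals
$$\langle H^\kappa X,U_\kappa O_\kappa\rangle-\langle S_{\kappa,c_\kappa},U_\kappa\rangle .$$
Put $\tau=\sum_\kappa\operatorname{tr}\Sigma_\kappa$. Summing over $\kappa$ and using (8) and (10),
$$\sum_\kappa\|Y_\kappa\|^2_{\Sigma_\kappa^{-1}}\le2\Psi(U;\Sigma,S)-\tau+\eta^2\tau\le2(1+\eta^2)\bar\Phi-\tau=:\rho^2 .\tag{15}$$

For a history $c$ of the children of $\kappa$, define $N_{\kappa,c}=\sum_{j\text{ child of }\kappa}Q_jS_{j,c}$. Let $c(\kappa)$ be the history that these children received in the construction. Then
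$$AX=\sum_\kappa Q_\kappa Y_\kappa+\sum_\kappa N_{\kappa,c(\kappa)}O_\kappa+\sum_s(A-\tilde A)_sX .$$
We write each of the three sums in the form required by Lemma 1(a), using matrices that do not depend on $X$.

*First sum.* Take $B_0=\rho\,[Q_\kappa\Sigma_\kappa^{1/2}]_\kappa$. By (15), the first sum is $B_0Z$ for some $Z$ with $\|Z\|_F\le1$. Also,
$$\|B_0\|_F=\rho\sqrt\tau\le\tfrac12(\rho^2+\tau)=(1+\eta^2)\bar\Phi .$$

*Second sum.* By (9), $\|S_{j,c}\|_F^2\le\|\Gamma_j\|\,\omega_j\le3\omega_j^2$. The matrices $Q_j$ have disjoint row supports, so (3) gives
$$\|N_{\kappa,c}\|_F^2\le3\eta^2\omega_\kappa^2/R(p_\kappa).$$
Each $N_{\kappa,c}$ has at most $p_\kappa$ nonzero columns, and there are at most $R(p_\kappa)/p_\kappa$ histories. All these columns therefore span a space of dimension at most $R(p_\kappa)$. Let $B_\kappa$ be an orthonormal basis of it, multiplied by $\eta\omega_\kappa\sqrt{3/R(p_\kappa)}$. Then every $N_{\kappa,c}O_\kappa$ equals $B_\kappa Z$ for some $Z$ with $\|Z\|_F\le1$, and $\|B_\kappa\|_F\le\sqrt3\,\eta\omega_\kappa$.

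*Third sum.* Apply Lemma 2 to each $(A-\tilde A)_s$, and project the left factor onto the range of that matrix. By (4), the resulting factors $B_s$ satisfy $\sum_s\|B_s\|_F=O_r(\eta W)$.

Lemma 1(a), together with (2), (3) and (14), now yields a matrix $\hat B$ with $A=\hat B\hat B^+A$ and
$$\operatorname{sens}(\hat B^+A)\le1,\qquad\|\hat B\|_F\le(1+O_r(\eta))\,\gamma(A).$$
As $A$ is invertible, $K=\hat B\hat B^\top$ is positive definite. Let $B$ be its lower triangular Cholesky factor, and put $C=B^{-1}A$. Then $\|B\|_F=\|\hat B\|_F$ and
$$\|CX\|_F=\|AX\|_{K^{-1}}=\|\hat B^+AX\|_F\le1\qquad\text{for all }X\in\mathcal X.$$
This is the required factorization.

#### Step 8: Memory of the noise

Fix a step $t$, and let $s_0$ be its block. Since $K_{[>t,\le t]}=B_{[>t,\le t]}(B_{[\le t,\le t]})^\top$, the matrices $K_{[>t,\le t]}$ and $B_{[>t,\le t]}$ have equal rank. The matrix $K$ is a linear combination of the $Q_\kappa\Sigma_\kappa Q_\kappa^\top$, the $B_\kappa B_\kappa^\top$ and the $B_sB_s^\top$.

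Terms of the first two kinds are supported on $I_\kappa\times I_\kappa$. Their ranks are at most $f_\kappa(1+Lb)$ and $R(p_\kappa)$, respectively. At most $h$ of the intervals $I_\kappa$ contain $t$.

For the third kind, blocks $s>s_0$ contribute nothing, because $A-\tilde A$ is block lower triangular. The block $s_0$ contributes rank at most $Lb$. For all $s<s_0$ together, the columns of $(A-\tilde A)_s$ restricted to the rows after $t$ span at most $r+hf$ dimensions. Here $A$ contributes at most $r$, and $\tilde A$ contributes only through the non-leaf nodes that contain $s_0$.

Thus the memory of $B$ is at most a bounded multiple of $b$. For lower triangular matrices, the $2\times2$ block formulas show that memory is preserved by inversion and is subadditive under products. The same kind of bound therefore holds for $C^{-1}=A^{-1}B$. ∎

### A.3 Proof of Theorem 2

Let $b=r$ and $n=(2N+1)r$. Draw independent Haar-distributed orthogonal $r\times r$ matrices $Q_1,\dots,Q_N$. Let the last $r$ rows of $M\in\mathbb R^{n\times n}$ be
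$$[\,Q_1,\ 0,\ Q_2,\ 0,\ \dots,\ Q_N,\ 0,\ 0\,],$$
and let its other rows vanish. The workload $A=M+\mathrm{Id}/n$ has memory at most $r$.

*Banded factorizations.* Let $A=BC$ be banded. Define a test matrix $T\in\mathbb R^{n\times r}$ that equals $Q_j^\top/\sqrt r$ in the epoch of $Q_j$ and is zero elsewhere. The last $r$ rows of $AT$ form the matrix $(N/\sqrt r)\,\mathrm{Id}$. Taking its trace gives
$$N\sqrt r\le\|B\|_F\|CT\|_F .$$
By bandedness, columns of $C$ from different odd epochs are orthogonal. Hence $\|CT\|_F^2$ is the sum, over the epochs of the $Q_j$, of the mean squared column norm of $C$. Selecting a longest column in each of these epochs shows that this is at most $\operatorname{sens}(C)^2$. Thus $\|B\|_F\operatorname{sens}(C)\ge N\sqrt r$.

*The optimum.* Write $q_{j,i}$ for the columns of $Q_j$. By duality of the Frobenius norm,
$$\operatorname{sens}(M)\le\max_{U\in\mathbb R^{r\times r},\ \|U\|_F=1}\ \sum_{j=1}^N\max_i\|U^\top q_{j,i}\| .$$
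For fixed $U$, the function $q\mapsto\|U^\top q\|$ is $1$-Lipschitz on the sphere and has mean at most $r^{-1/2}$. Lévy's concentration inequality and a union bound over $i$ show that each summand has expectation $O(\sqrt{\log r/r})$.

The summands are also $1$-Lipschitz in $U$. Apply the law of large numbers on a finite $r^{-1/2}$-net. For large $N$, this gives a realization with $\operatorname{sens}(M)=O(N\sqrt{\log r/r})$. By Lemma 1(b),
$$\gamma(A)\le\sqrt r\operatorname{sens}(M)+1=O(N\sqrt{\log r}).$$
Comparing the two bounds proves the theorem. ∎

### A.4 Proof of Theorem 3

A *projection game* is a bipartite graph with a map from left labels to right labels on each edge. Its value, $\mathrm{val}$, is the largest fraction of edges on which a labeling of the vertices agrees with the map. We use the following result.

**Theorem (Minzer and Zheng, 2024, Theorem 1.3).** *For every $\varepsilon>0$ and every sufficiently large power of two $b$, it is NP-hard to distinguish, for projection games with at most $b$ labels on each side, between $\mathrm{val}\ge1/2$ and $\mathrm{val}\le b^{-1+\varepsilon}$.*

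*Encoding the game.* Let $\mu_v>0$ be the fraction of edges at the right vertex $v$, and choose a rational $\rho_v\in[\sqrt{\mu_v},2\sqrt{\mu_v}]$. Define a matrix $G$ with $m$ rows, one for each right vertex and label $(v,y)$. It has a column for each left vertex and label $(u,x)$. The corresponding entry is $\rho_v$ times the fraction of edges at $v$ that come from $u$ and map $x$ to $y$.

Place the columns of each left vertex in an odd epoch of its own, and pad with zero columns. The admissible supports within the label columns are then exactly the partial left labelings. Since $G$ is entrywise nonnegative,
$$\operatorname{sens}(G)=\max_\xi\|G\xi\|,$$
where $\xi$ ranges over the indicator vectors of full left labelings.

For such a labeling, let $p_v(y)$ be the fraction of edges at $v$ that propose the label $y$. Then
$$\Big(\sum_v\mu_v\max_yp_v(y)\Big)^2\le\sum_v\mu_v\sum_yp_v(y)^2\le\sum_v\mu_v\max_yp_v(y).$$
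This is the comparison between value and collision value of Dinur and Steurer (2014). It implies
$$\mathrm{val}\le\operatorname{sens}(G)\le2\sqrt{\mathrm{val}}.\tag{16}$$

*One call to the algorithm.* Suppose an algorithm as in Theorem 3 exists. For an invertible rational $m\times m$ matrix $T$ with $\|T\|_F\le2$, append $m$ steps and run the algorithm on the $n\times n$ workload
$$A_T=\frac{\mathrm{Id}}{bn}+\begin{pmatrix}0&0\\TG&0\end{pmatrix}.$$
Say that the call *passes* if its output satisfies $\|B\|_F^2\le1/10$.

If $\mathrm{val}\le b^{-1+\varepsilon}$, then (16) gives
$$\gamma(A_T)\le\frac1b+2\operatorname{sens}(G)\le6\,b^{(\varepsilon-1)/2}.$$
The output then satisfies $\|B\|_F^2\le36\,b^{-\varepsilon}$. So for large $b$, every call passes in this case.

For any game, let $B'$ consist of the last $m$ rows of $B$, and put $\Sigma=T^{-1}B'B'^\top T^{-\top}$. For each labeling $\xi$, extended by zeros, we have $TG\xi=B'C\xi$ and $\|C\xi\|\le1$. Therefore a passing call yields
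$$(G\xi)(G\xi)^\top\preceq\Sigma\quad\text{for all }\xi,\qquad\langle T^\top T,\Sigma\rangle\le\tfrac1{10}.\tag{17}$$

*Combining calls.* We average the outputs of several calls, in the spirit of Carr and Vempala (2002). Let $\mathcal D=\{D\succeq0:\operatorname{tr}D=1\}$. Run projected online gradient ascent on $\mathcal D$ for $N=8m^2$ rounds, with iterates $D_t$ and gains $\langle D,\Sigma_t\rangle$.

In round $t$, choose a rational $T$ within Frobenius distance $1/(10m)$ of $(D_t+2\,\mathrm{Id}/m)^{1/2}$. Then $\|T\|_F\le2$ and $T^\top T\succeq D_t+\mathrm{Id}/m$. Stop if the call on $A_T$ does not pass. Otherwise, its matrix $\Sigma_t$ satisfies, by (17),
$$\langle D_t,\Sigma_t\rangle\le\tfrac1{10},\qquad\|\Sigma_t\|_F\le\operatorname{tr}\Sigma_t\le\tfrac m{10}.$$
Choosing $T$ requires $D_t$ only to inverse-polynomial accuracy. Projection is nonexpansive, so numerical errors at most add up over the rounds. The procedure thus runs in polynomial time on a Turing machine.

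Suppose all calls pass, and let $\bar\Sigma$ be the average of the $\Sigma_t$. The diameter of $\mathcal D$ is at most $\sqrt2$. With step size $5/m^2$, the regret of online gradient ascent is at most $\sqrt2\cdot\frac m{10}\sqrt N=N/20$ (Zinkevich, 2003). By (17),
$$\operatorname{sens}(G)^2\le\lambda_{\max}(\bar\Sigma)=\max_{D\in\mathcal D}\langle D,\bar\Sigma\rangle\le\tfrac1{10}+\tfrac1{20}<\tfrac14 .$$
By (16), $\mathrm{val}<1/2$.

Thus all calls pass when $\mathrm{val}\le b^{-1+\varepsilon}$, and some call fails when $\mathrm{val}\ge1/2$. The procedure decides an NP-hard problem in polynomial time, so $\mathrm P=\mathrm{NP}$. ∎
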